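\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pG}{\widehat{\mathrm{pGcov}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Sharp and Finite-sample Valid Inference for High-dimensional Linear Models via Partial Gini Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial Gini covariance of Zhang, Yang, Wu and Wang (2024) gives a test for one coefficient of a high-dimensional linear model whose errors need have no moments. Its normal limit was established under two sparsity assumptions, and at best for $\log p=o(n^{1/3})$. We prove the limit under the single sparsity condition $s\log p=o(n^{1/2})$, where $s$ bounds the number of nonzero nuisance coefficients. The regression of the target covariate on the other covariates may be dense, and the error density may have jumps. We then construct two tests, computed by convex programming, whose level is guaranteed at every sample size, for every design matrix and for all exchangeable errors. Under the same sparsity condition, the first has the local power of the partial Gini test. The second attains the Fisher information bound for the unknown error density. A lower bound shows that the sparsity condition cannot be weakened by any test when $s^3\le p$, even if the errors are known to be Cauchy.
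\end{abstract}

\section{Introduction}

Asset returns, insurance claims and rainfall totals produce extreme values too often for least squares to be trusted. Rank tests are the classical remedy. Without nuisance parameters, their level is guaranteed at every sample size, and they detect signals of order $n^{-1/2}$ even when the error has no mean. This paper shows that both properties survive a sparse nuisance parameter of dimension far above $n$, and determines how sparse that parameter must be.

Consider the model $Y_i=\x_i^\top\boldsymbol\beta^*+\eps_i$, $i=1,\ldots,n$, with $\x_i\in\R^p$. Fix a target index $k$, put $\beta=\beta_k^*$ and $\theta=\boldsymbol\beta^*_{-k}$, and write the model as
\begin{equation}\label{model}
Y=\beta X+Z\theta+\eps .
\end{equation}
Here $X$ is column $k$ of the design matrix $\XX$. The remaining matrix $Z$ has rows $\z_i^\top$ and columns $Z_l$. Unless stated otherwise, the observations are i.i.d., $\x_i$ is centered and independent of $\eps_i$, and the error distribution $F$ does not change with $n$. We test $H_0:\beta=0$ given that $\|\theta\|_0\le s$. Let $\gamma$ be the population least squares coefficient of $X_i$ on $\z_i$, and let $s_X=\|\gamma\|_0$.

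Zhang, Yang, Wu and Wang (2024), hereafter ZYWW, correlate the ranks of the rank Lasso residuals of Wang et al.\ (2020) with the Lasso residuals of $X$ on $Z$. Their Theorem 1 gives the normal limit of this statistic under $H_0$ and under local alternatives. It assumes a twice differentiable $F$, a bound on the size of the fitted model, and
\begin{equation}\label{old}
s_X\log p=o(n^{1/2}),\qquad s\log p\,\{\log(n\vee p)\}^{1/2}=o(n^{1/2}).
\end{equation}
They point out that \eqref{old} permits $\log p=o(n^{1/3})$, against $o(n^{1/5})$ for quantile methods such as that of Zhao, Kolar and Liu (2014). Cai, Guo, Lian and Zhu (2024) obtain simultaneous intervals from the convoluted rank loss of Zhou, Wang and Zou (2024). Their expansion assumes a sparse precision matrix, and its remainder contains $s^2(\log p)^{5/2}/n^{1/2}$.

We strengthen the theorem of ZYWW in three respects. First, for their statistic, \eqref{old} is replaced by $s\log p=o(n^{1/2})$, with no condition on $s_X$. The range of dimensions becomes $\log p=o(n^{1/2})$, and no test can go further. Second, the asymptotic level is replaced by a finite-sample guarantee, which holds for every design and all exchangeable errors and costs no local power. Third, that guarantee is compatible with raising the efficacy from the Wilcoxon value $12(\int f^2)^2$ to the Fisher information of the error density $f$.

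Earlier finite-sample tests for one coefficient under exchangeable errors remove $\theta$ algebraically. They therefore need $p<n$: Lei and Bickel (2021) require $n/p\ge1/\alpha-1$ at level $\alpha$, and Wen, Wang and Wang (2025) require $p<n/2$; see also Guan (2024). For $p>n$, Meinshausen (2015) uses rotationally invariant errors, and Cand\`es et al.\ (2018) use the conditional law of the target covariate. The finite-sample test of Guo and Toulis (2023) concerns the global null, and the residual randomization of Wang et al.\ (2021) is justified asymptotically. We know of no earlier test for $p\gg n$ that combines finite-sample validity under exchangeable errors with efficient local power.

Several of our ingredients are borrowed. Avoiding sparsity of $\gamma$ by using only the near orthogonality of the weights to $Z$ is familiar for least squares (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; Shah and B\"uhlmann, 2023). Our expansion is a high-dimensional form of the asymptotic linearity of Jure\v{c}kov\'a (1969). Guarding a $p$-value against all nuisance values in a confidence set is the principle of Berger and Boos (1994). Computable error bounds from a known sparsity level appear in Gautier and Tsybakov (2011) and Juditsky and Nemirovski (2011). Our bounds use the relaxation of d'Aspremont et al.\ (2007) and the self-concordance argument of Bach (2010). Efficiency through an estimated score goes back to H\'ajek (1962) and Bickel (1982), and our logistic kernel estimate is of the kind used by Schick (1987).

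Section 2 recalls the statistic and studies its nuisance estimates. Section 3 contains the limit theorem and the finite-sample tests. Section 4 compares powers and gives the lower bound. All proofs are in the Supplementary Material at the end of the paper.

\section{Partial Gini Covariance}

\subsection{The Gini Loss and the Stability of Ranks}

For $y,t\in\R^n$, let $\ip yt=n^{-1}y^\top t$, $|t|_q=(n^{-1}\sum_i|t_i|^q)^{1/q}$, $\bar t=n^{-1}\sum_it_i$ and $t_{ij}=t_i-t_j$. Unnormalized norms are written $\|\cdot\|_q$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. Scalar functions act on vectors coordinatewise. We take $n\ge3$ and $1\le s<p$, and put
\[
\ell=\log(n\vee p),\qquad \lambda=(\ell/n)^{1/2},\qquad \rho=s\ell/n^{1/2}=n^{1/2}s\lambda^2 .
\]

Let $\mathcal A$ consist of all permutations of the vector with entries $(i-1)/(n-1)-1/2$, $i=1,\ldots,n$. The Gini loss is
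\[
D(y)=\frac1{n(n-1)}\sum_{i\ne j}|y_{ij}|=4\max_{a\in\mathcal A}\ip ay .
\]
The maximizers are the centered rank vectors of $y$, one for each way of breaking ties. Denote their convex hull by $\mathcal A(y)$, so that $\partial D(y)=(4/n)\mathcal A(y)$. Let $a^*$ be the centered rank vector of $\eps$, with ties broken at random. It is uniform on $\mathcal A$ and independent of $\XX$.

Ranks are discontinuous, but the next lemma shows that they are nearly Lipschitz at $\eps$, in all directions at once.

\begin{lemma}\label{lem:rank}
Suppose $F$ has a density bounded by $B$. For all $t\in\R^n$ and $a\in\mathcal A(\eps+t)$,
\[
|a-a^*|_2\le2B|t|_2+2\zeta_n,\qquad\text{where }\ \zeta_n=|a^*-F(\eps)+1/2|_2=O_p(n^{-1/2}).
\]
\end{lemma}

\subsection{The Estimation of the Nuisance Parameters in High Dimensions}

The partial Gini covariance is the covariance between two quantities: the least squares residual $u_i=X_i-\gamma^\top\z_i$, and the probability integral transform of $Y_i-\theta_G^\top\z_i$. The Gini regression coefficient $\theta_G$ minimizes $\E\{|Y_{12}-\vartheta^\top(\z_1-\z_2)|-|\eps_{12}|\}$ over $\vartheta$, and it equals $\theta$ under $H_0$. As in ZYWW, take
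\[
\wh\theta\in\arg\min_\vartheta\{D(Y-Z\vartheta)+\lambda_Y\|\vartheta\|_1\},\qquad
\wh\gamma\in\arg\min_\vartheta\{|X-Z\vartheta|_2^2/2+\lambda_X\|\vartheta\|_1\}.
\]
With $\wh\eps=Y-Z\wh\theta$ and $\wh u=X-Z\wh\gamma$, their statistic is
\begin{equation}\label{stat}
\pG=n^{-2}\sum_{i,j}\wh u_i\{1(\wh\eps_i\ge\wh\eps_j)-1/2\}.
\end{equation}
Let $w$ be $\wh u$ minus its sample mean, and define
\[
\sigma^2=\E u_1^2,\qquad \kappa_n=\ip wX/|w|_2 .
\]
The following lemmas use Conditions (C1), (C2) and (C4) of Section 3.1. The first shows that the weights $w$ are well behaved even when $\wh\gamma$ is inconsistent.

\begin{lemma}\label{lem:w}
Suppose (C2) and (C4) hold and $\rho\to0$. Then $|\wh u|_4=O_p(1)$ and $\kappa_n\ge\sigma-o_p(1)$. For some constant $C$, with probability tending to one,
\[
\|w\|_\infty\le C(\log n)^{1/2},\qquad |w|_2\ge c_0/2,\qquad \max_l|\ip w{Z_l}|\le C\lambda,\qquad \kappa_n\le C .
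\]
If also $\lambda\|\gamma\|_1\to0$, as happens when $s_X\ell=o(n)$, then $|w-u|_2=o_p(1)$ and $\kappa_n=\sigma+o_p(1)$.
\end{lemma}

\begin{lemma}\label{lem:theta}
Suppose (C2) and (C4) hold and $\rho\to0$. Let $Y=Z\theta_0+\XX b_0+\eps$ for nonrandom vectors with $\|\theta_0\|_0\le s$ and $\|b_0\|_2=O(n^{-1/2})$. Then $\|\wh\theta-\theta_0\|_2=O_p(s^{1/2}\lambda)$. If (C1) also holds, then $\|\wh\theta\|_0=O_p(s)$.
\end{lemma}

The rate in Lemma \ref{lem:theta} is that of Wang et al.\ (2020). We need it under local alternatives and for an arbitrary $F$, so we include a proof.

\section{The New Inference Procedures}

\subsection{Testing a Target Covariate under One Sparsity Condition}

We use the following conditions.
\begin{enumerate}
\item[(C1)] $F$ has a density $f\le B$, and $\int\{f(x+t)-f(x)\}^2dx\le B|t|$ for all $t$.
\item[(C2)] For constants $c_0,c_1>0$ and all $b\in\R^p$, $\E\exp(b^\top\x_1)\le\exp(c_1\|b\|_2^2/2)$ and $b^\top\Sigma b\ge c_0^2\|b\|_2^2$, where $\Sigma=\mathrm{cov}(\x_1)$.
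\item[(C3)] $\|\theta\|_0\le s$ and $s\log p=o(n^{1/2})$.
\item[(C4)] $\lambda_X$ is nonrandom and $A\lambda\le\lambda_X=O(\lambda)$, where $A$ is large enough in terms of $c_0,c_1$. For constants $c_2,c_3>1$, with probability tending to one, $\lambda/c_3\le\lambda_Y\le c_3\lambda$ and $\lambda_Y\ge4c_2\max_l|\ip{Z_l}{a^*}|$.
\end{enumerate}

The integral in (C1) equals $2\{f_{\eps_1-\eps_2}(0)-f_{\eps_1-\eps_2}(t)\}$, so (C1) follows from Condition (C1$'$) of ZYWW. It also holds for every density of bounded variation. This includes the uniform, exponential and Laplace densities, which (C1$'$) excludes. Condition (C2) is their sub-Gaussian condition together with an eigenvalue bound. The bound takes the place of the restricted eigenvalue condition behind their estimation rates. Condition (C3) is equivalent to $\rho\to0$, as one sees by treating $p\ge n^{1/4}$ and $p<n^{1/4}$ separately. The last inequality in (C4) is the one that the simulated penalty of Wang et al.\ (2020) is designed to meet. The choice $\lambda_X=\lambda_Y=A\lambda$ with large $A$ satisfies all of (C4).

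Define
\[
\tau=\frac1{2\pi}\int|\E e^{\mathrm ix\eps_1}|^2dx\in(0,\infty].
\]
By Plancherel's theorem, $\tau<\infty$ exactly when $F$ has a square integrable density, and then $\tau=\int f^2=f_{\eps_1-\eps_2}(0)$. For a function $\psi_0$ with $\E\psi_0(\eps_1)=0$ and $\sigma_0^2=\E\psi_0^2(\eps_1)\in(0,\infty)$, let
\[
N_n(\psi_0)=n^{1/2}\ip w{\psi_0(\eps)}/(\sigma_0|w|_2).
\]
Lemma \ref{lem:w} gives $\|w\|_\infty/\|w\|_2\to0$ in probability. By Lindeberg's theorem, the law of $N_n(\psi_0)$ given $\XX$ therefore converges in probability to $\mathcal N(0,1)$.

\begin{theorem}\label{thm:normal}
Suppose (C1)--(C4) hold and $\beta=n^{-1/2}\beta_0$ for a fixed $\beta_0\in\R$. Then $T_n=(12n)^{1/2}\,\pG/|w|_2$ satisfies
\[
T_n=N_n(F-1/2)+12^{1/2}\tau\beta_0\kappa_n+O_p(\rho).
\]
\begin{enumerate}
\item[(i)] Under $H_0$, $T_n\stackrel d\to\mathcal N(0,1)$.
\item[(ii)] For $\beta_0\ne0$, $T_n-12^{1/2}\tau\beta_0\kappa_n\stackrel d\to\mathcal N(0,1)$, where $\kappa_n\ge\sigma-o_p(1)$.
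\item[(iii)] If $\lambda\|\gamma\|_1\to0$, then $12^{1/2}\sigma^{-1}(n^{1/2}\pG-\tau\beta_0\sigma^2)\stackrel d\to\mathcal N(0,1)$. This also holds when the sparsity in (C3) is imposed on $\theta_G$ instead of $\theta$.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} Part (iii) is the conclusion of Theorem 1 of ZYWW, now with $s_X$ as large as $o(n/\ell)$. Parts (i) and (ii) allow any $\gamma$, and the noncentrality is asymptotically no smaller than in the sparse case. The statistic \eqref{stat} is unchanged; we only center $\wh u$ in the variance estimate. The logarithmic factor in \eqref{old} is saved by conditioning on the design and controlling the fitted values in $|\cdot|_4$.

\subsection{Testing a Target Covariate with Finite-sample Validity}

If $\theta$ were known, we could test $H_0$ by permuting $w$ against scores of the errors. We instead compute a ball that contains $\theta$ with probability at least $1-1/n$, and bound how far each permutation statistic can move inside it.

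Let $h=1/\log(3+1/\rho)$ and $L(x)=1/(1+e^{-x/h})$. Define two maps from $\R^n$ to $\R^n$ by
\[
g_i(y)=n^{-1}\sum_jL(y_{ij})-\frac12,\qquad
\phi_i(y)=-\frac{n^{-1}\sum_jL''(y_{ij})}{h+n^{-1}\sum_jL'(y_{ij})} .
\]
The first is a smoothed centered rank, and the second estimates $-f'/f$. Let $\psi$ be either map, with Jacobian matrix $J_\psi$. Write $\|b\|_{[2s]}$ for the largest Euclidean norm of a subvector of $b$ with at most $2s$ entries. Let $\mathcal V$ be the set of positive semidefinite matrices $V$ of order $p-1$ with $\mathrm{tr}\,V=1$ and $\sum_{l,l'}|V_{ll'}|\le2s$. It contains $\delta\delta^\top$ for every $2s$-sparse unit vector $\delta$.

\medskip\noindent\textbf{A confidence radius for $\theta$.} Obtain $\wt\theta$ by keeping the $s$ entries of $\wh\theta$ that are largest in absolute value. Put $\wt\eps=Y-Z\wt\theta$ and
\begin{align*}
\lambda_0&=2\max_l|Z_l|_4\{\log(2np)/n\}^{1/2},\\
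\Gamma&=(2s)^{1/2}\lambda_0+\|Z^\top g(\wt\eps)/n\|_{[2s]},\\
\nu&=\min_{V\in\mathcal V}\mathrm{tr}\{VZ^\top J_g(\wt\eps)Z/n\}-2(2s)^{1/2}\|Z\|_{\max}\Gamma/h .
\end{align*}
If $\nu\le0$, report the $p$-value $\wh p_\psi=1$. Otherwise let $r=\Gamma/\nu$ and continue.

\medskip\noindent\textbf{A margin for each weight vector.} For $\omega\in\R^n$, let
\[
\Delta(\omega)=r\|Z^\top J_\psi(\wt\eps)^\top\omega/n\|_{[2s]}
+\frac{r^2}{h^5}\max_{V\in\mathcal V}n^{-2}\sum_{i,j}|\omega_i|(\z_i-\z_j)^\top V(\z_i-\z_j).
\]

\noindent\textbf{The $p$-value.} Let $w^{(1)},\ldots,w^{(n)}$ be independent uniformly random permutations of $w$, and set
\[
\wh p_\psi=\frac1n+\frac{1+\#\big\{b:\ |\ip{w^{(b)}}{\psi(\wt\eps)}|+\Delta(w^{(b)})\ge|\ip w{\psi(\wt\eps)}|-\Delta(w)\big\}}{n+1}.
\]

\begin{theorem}\label{thm:valid}
Let $n$, $p$, $s$ and the nonrandom matrix $\XX$ be arbitrary. Let $\eps$ be any exchangeable random vector, and let $\lambda_X$ be nonrandom. If $\beta=0$ and $\|\theta\|_0\le s$, then
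\[
P(\wh p_\psi\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1)\text{ and }\psi\in\{g,\phi\}.
\]
\end{theorem}

The next theorem shows that the margins are asymptotically negligible. Here $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:power}
Suppose (C2)--(C4) hold, $F$ is any distribution, and $\beta=n^{-1/2}\beta_0$ for a fixed $\beta_0\in\R$.
\begin{enumerate}
\item[(i)] If $\tau<\infty$, then
\[
\wh p_g=2\Phi\big\{-|N_n(F-1/2)+12^{1/2}\tau\beta_0\kappa_n|\big\}+o_p(1).
\]
If $\tau=\infty$ and $\beta_0\ne0$, then $\wh p_g=o_p(1)$.
\item[(ii)] If $F$ has an absolutely continuous density with $I=\int f'^2/f<\infty$, then
\[
\wh p_\phi=2\Phi\big\{-|N_n(-f'/f)+I^{1/2}\beta_0\kappa_n|\big\}+o_p(1).
\]
\end{enumerate}
\end{theorem}

Under (C1), $\wh p_g$ thus differs by $o_p(1)$ from the normal $p$-value based on $T_n$. Applying either test to $Y-bX$ for each $b$ gives a confidence set for $\beta$ with finite-sample coverage.

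\medskip\noindent\textit{Remark.} Beyond the two Lasso fits, a $p$-value requires $n+2$ semidefinite programs of polynomial size. Both theorems persist if these are solved to accuracy $1/n$, with the minimum rounded down and the maxima rounded up. The tests take the bound $s$ as an input. Some restriction on $\theta$ is unavoidable, because $X$ lies in the column space of $Z$ whenever $Z$ has rank $n$. The constants in $\nu$ and $\Delta$ are not optimized, and the tests may be very conservative at moderate sample sizes. We report no numerical study, and our claims about power are asymptotic.

\section{Power Advantages and Their Limits: Comparison with Other Tests}

\subsection{Comparison with the Test Based on Partial Gini Covariance}

By Theorems \ref{thm:normal} and \ref{thm:power}, the Pitman efficiency relative to $T_n$ is $1$ for $\wh p_g$ and $I/(12\tau^2)$ for $\wh p_\phi$. Since $\tau=\int(F-1/2)(-f'/f)f$, the Cauchy--Schwarz inequality gives $12\tau^2\le I$, with equality only for logistic errors. Table \ref{tab} lists some values.

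\begin{table}[ht]
\centering
\caption{Asymptotic relative efficiency of $\wh p_\phi$ with respect to the partial Gini test.}\label{tab}
\begin{tabular}{lcccccc}
\hline
Error & Logistic & Normal & $t_3$ & $t_2$ & Laplace & Cauchy\\
\hline
$I/(12\tau^2)$ & 1 & 1.047 & 1.053 & 1.153 & 1.333 & 1.645\\
\hline
\end{tabular}
\end{table}

For normal errors, $\wh p_\phi$ recovers the loss of the Gini test against the partial Pearson test. In general, its squared noncentrality is at least $I\sigma^2\beta_0^2-o_p(1)$. The factor $I\sigma^2$ is the Fisher information for $\beta$ in the least favorable submodel $Y_i=\theta^\top\z_i+\beta u_i+\eps_i$, in which $f$, $\theta$ and $\gamma$ are all known.

\subsection{Comparison with Arbitrary Tests}

For Gaussian errors, the barrier $s\log p\asymp n^{1/2}$ is known from Ren et al.\ (2015) and Cai and Guo (2017). We adapt their mixture construction to a known, possibly heavy-tailed, density $f>0$ with
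\begin{equation}\label{chi}
\int f(x-t)^2/f(x)\,dx\le e^{Bt^2}\qquad\text{for all }t.
\end{equation}
Normal densities satisfy \eqref{chi}. So does every density whose logarithm is $C$-Lipschitz, because the integral is then at most $1+(e^{C|t|}-1)^2$. This covers all of Table \ref{tab}.

Let $\mathcal P(b)$ contain the laws of the sample for which $\beta=b$, the error density is $f$, $\|\theta\|_0\vee\|\gamma\|_0\le s$, and the design is Gaussian with eigenvalues in $[1/2,3/2]$.

\begin{theorem}\label{thm:lower}
Suppose \eqref{chi} holds, $p\to\infty$ and $s^3\le p$. There is $c>0$, depending only on $B$, with the following property. If $0<\beta_n\le cs\log(p)/n$ and $\beta_n\to0$, then every sequence of tests $\varphi_n$ satisfies
\[
\inf_{P\in\mathcal P(\beta_n)}\E_P\varphi_n\le\sup_{P\in\mathcal P(0)}\E_P\varphi_n+o(1).
\]
\end{theorem}

If $s\log p\ge c'n^{1/2}$ along a subsequence, take $\beta_n=cc'n^{-1/2}$. No statistic can then satisfy both (i) and (ii) of Theorem \ref{thm:normal} along all sequences of models. Hence (C3) is necessary when $s^3\le p$. In particular, $\log p=o(n^{1/2})$ is the exact range of dimensions for bounded sparsity.

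\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Preliminary Lemmas}

The letters $c,C$ denote positive constants that do not depend on $n$. We use symmetrization and the inequalities of Hoeffding, Bernstein, McDiarmid and Dvoretzky--Kiefer--Wolfowitz in their usual forms. We also use three further results.
\begin{enumerate}
\item[(F1)] (Liaw et al., 2017.) Let $W$ have $n$ independent isotropic rows of sub-Gaussian norm at most $K$. Let $T$ be a bounded set with Gaussian width $\mathrm w(T)$. With probability at least $1-2e^{-x^2}$,
\[
\sup_{y\in T}\big|\|Wy\|_2-n^{1/2}\|y\|_2\big|\le CK^2\big\{\mathrm w(T)+x\sup_{y\in T}\|y\|_2\big\}.
\]
\item[(F2)] (Rio, 2009.) For martingale differences $\xi_i$ and $q\ge2$, $\|\sum_i\xi_i\|_{L^q}^2\le(q-1)\sum_i\|\xi_i\|_{L^q}^2$.
\item[(F3)] (Ledoux and Talagrand, 1991, Theorem 4.12.) Let $\eta_i$ be independent random signs, and let $\varphi_i$ be $K$-Lipschitz with $\varphi_i(0)=0$. For bounded $T\subset\R^n$, $\E\sup_{t\in T}|\sum_i\eta_i\varphi_i(t_i)|\le2K\,\E\sup_{t\in T}|\sum_i\eta_it_i|$.
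\end{enumerate}
Put $s^+=\lfloor n^{1/2}/(8\ell)\rfloor$, so that $s^+/s\to\infty$ when $\rho\to0$.

\begin{slemma}\label{design}
Suppose (C2) holds and $\rho\to0$. There is $C_0=C_0(c_0,c_1)$ such that, with probability tending to one:
\begin{enumerate}
\item[(a)] $\|\XX\|_{\max}\le C_0\ell^{1/2}$, and all column means of $\XX$ lie in $[-C_0\lambda,C_0\lambda]$;
\item[(b)] $\big||\XX b|_2-\|\Sigma^{1/2}b\|_2\big|\le C_0\lambda\|b\|_1$ for all $b$;
\item[(c)] $|\XX b|_4\le C_0\|b\|_2$ whenever $\|b\|_0\le s^+$.
\end{enumerate}
\end{slemma}

\begin{proof}
Part (a) is a union bound. For (b), apply (F1) to $\XX\Sigma^{-1/2}$ with $x=\ell^{1/2}$ and $T=\{\Sigma^{1/2}b:\|b\|_1\le1\}$, whose width is at most $C\ell^{1/2}$.

For (c), fix a unit vector $b$ and let $\xi=\XX b$. For a constant $K$, $\E\exp(\xi_i^2/K)\le2$. Call $i$ large if $\xi_i^2>2K\log n$. Then $\E\exp\{\xi_i^21(i\text{ large})/(2K)\}\le1+2/n$. By Markov's inequality, $\sum_{\rm large}\xi_i^2\le Cn^{1/2}$ outside an event of probability $\exp(-n^{1/2})$, and then $\sum_{\rm large}\xi_i^4\le Cn$. By Hoeffding's inequality, the other fourth powers sum to at most $Cn$ outside an event of probability $\exp(-cn/\log^4n)$. Take a $1/2$-net of the unit sphere on each support of size $s^+\wedge p$. These nets have at most $(5p)^{s^+}\le\exp(3n^{1/2}/8)$ points in total, so a union bound applies. Passing from a net to its sphere costs a factor $2$.
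\end{proof}

\begin{slemma}\label{perm}
Let $y\in\R^n$ be fixed, let $\xi$ be a uniformly random permutation of a fixed vector, and suppose $\bar y\,\bar\xi=0$. Then, for $x>0$,
\[
\E\ip y\xi^2\le|y|_2^2|\xi|_2^2/(n-1),\qquad
P\big\{|\ip y\xi|>4|y|_4|\xi|_4(x/n)^{1/2}\big\}\le2e^{-x}.
\]
\end{slemma}

\begin{proof}
The first bound follows from the variance formula for a linear permutation statistic. For the second, note that $y^\top\xi=n^{-1}\sum_{i<j}y_{ij}\xi_{ij}$. This is $(n-1)/(2\lfloor n/2\rfloor)\le1$ times the average of $\sum_{\{i,j\}\in\mathcal M}y_{ij}\xi_{ij}$ over all matchings $\mathcal M$ with $\lfloor n/2\rfloor$ pairs. For fixed $\mathcal M$, random swaps within pairs preserve the law of $\xi$ and attach independent signs to the terms. By Cauchy--Schwarz, $\sum_{\mathcal M}y_{ij}^2\xi_{ij}^2\le8n|y|_4^2|\xi|_4^2$. Jensen's inequality now gives $\E\exp(ty^\top\xi)\le\exp(4nt^2|y|_4^2|\xi|_4^2)$ for real $t$, and Chernoff's bound finishes the proof.
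\end{proof}

Lemma \ref{perm} applies to any exchangeable $\xi$ after conditioning on its order statistics.

\subsection*{S.2\quad Proofs of Lemmas \ref{lem:rank}--\ref{lem:theta}}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
By convexity we may take $a$ to be a centered rank vector of $\eps+t$. It is then also a centered rank vector of $y=F(\eps+t)-1/2$. By the rearrangement inequality, $a$ is a point of $\mathcal A$ closest to $y$. Hence $|a-a^*|_2\le2|a^*-y|_2\le2\zeta_n+2B|t|_2$. The order of $\zeta_n$ follows from the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Let $\wh\gamma^{(i)}$ minimize the Lasso criterion with its $i$th squared residual deleted, and choose it as a function of the other rows. Adding the optimality inequalities for $\wh\gamma$ and $\wh\gamma^{(i)}$ gives
\begin{equation}\label{loo}
|\wh u_i|\le|X_i-\z_i^\top\wh\gamma^{(i)}|.
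\end{equation}
Work on the event of Lemma \ref{design}, where $|X|_2\le C_0$. Let $\vartheta$ be any of these $n+1$ minimizers. Comparison with the zero vector shows that the retained squared residuals sum to at most $nC_0^2$, and that
\begin{equation}\label{l1}
\lambda\|\vartheta\|_1\le C_0^2/(2A).
\end{equation}
A deleted residual is at most $C_0\ell^{1/2}(1+\|\vartheta\|_1)\le Cn^{1/2}$ in absolute value. Thus $|X-Z\vartheta|_2\le C$, and Lemma \ref{design}(b) gives $\|\vartheta\|_2\le C_1$ for a constant $C_1$.

Since $\wh\gamma^{(i)}$ is independent of $\x_i$, the variables $(X_i-\z_i^\top\wh\gamma^{(i)})1(\|\wh\gamma^{(i)}\|_2\le C_1)$ have bounded sub-Gaussian norms. With \eqref{loo}, Markov's inequality and a union bound, this proves the claims on $|\wh u|_4$ and $\|w\|_\infty$.

Put $d=C_0\lambda(1+\|\wh\gamma\|_1)$. By Lemma \ref{design}(a,b), the mean of $\wh u$ is at most $d$ in absolute value, and $|\wh u|_2\ge\sigma-d$. As $\sigma\ge c_0$, \eqref{l1} gives $|w|_2\ge c_0-2d\ge c_0/2$ for large $A$ and $n$. The optimality conditions of the Lasso are
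\[
\max_l|\ip{\wh u}{Z_l}|\le\lambda_X,\qquad \ip{\wh u}X=|\wh u|_2^2+\lambda_X\|\wh\gamma\|_1 .
\]
Replacing $\wh u$ by $w$ changes these inner products by $O(\lambda)$. This gives the bound on $\ip w{Z_l}$. Since $|w|_2\le|\wh u|_2\le C_0$, it also gives, for $A\ge C_0^2$,
\[
C_0\ge\kappa_n\ge|\wh u|_2+\lambda_X\|\wh\gamma\|_1/C_0-O(\lambda)\ge\sigma-O(\lambda).
\]

Finally, (C2) implies $\|\gamma\|_2\le C$, so $\|\gamma\|_1\le Cs_X^{1/2}$. For large $A$, Bernstein's inequality gives $\max_l|\ip u{Z_l}|\le\lambda_X$ with probability tending to one. Comparing the criterion at $\wh\gamma$ and at $\gamma$ then gives $|\wh u-u|_2^2\le4\lambda_X\|\gamma\|_1$. The last assertions follow, because $\bar u$, $|u|_2^2-\sigma^2$ and $\ip uX-\sigma^2$ are all $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
\textit{Step 1: the population loss.} For $t\ge0$ let
\[
G(t)=\E(|\eps_{12}+t|-|\eps_{12}|)=\E(t-|\eps_{12}|)_+=\int\{F(x+t)-F(x)\}^2dx .
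\]
The identities follow from the symmetry of $\eps_{12}$ and Fubini's theorem. The function $G$ is convex, increasing and positive on $(0,\infty)$, with $G(0)=0$ and $G(t)\le t$. The last expression shows that $G^{1/2}$ is subadditive. Hence $G(xt)\le(1+x)^2G(t)$ for $x\ge0$, and in particular $G(t)\ge G(1)t^2/4$ for $t\le1$.

Define
\[
\mathcal B(b)=D(\eps+\XX b)-D(\eps)-4\ip{a^*}{\XX b}\ge0 .
\]
Then $\E\mathcal B(b)=\E G(|b^\top(\x_1-\x_2)|)$. Condition (C2) and H\"older's inequality give $\E|b^\top(\x_1-\x_2)|\ge c\|b\|_2$. Jensen's inequality and the growth bound on $G$ therefore yield
\begin{equation}\label{pop}
cG(\|b\|_2)\le\E\mathcal B(b)\le CG(\|b\|_2).
\end{equation}

\textit{Step 2: the rate.} Regard $\delta\in\R^{p-1}$ as a vector in $\R^p$ whose $k$th coordinate is zero. Suppose the penalized loss at $\theta_0+\delta$ is no larger than at $\theta_0$. Using (C4) and $\|\theta_0\|_1-\|\theta_0+\delta\|_1\le2s^{1/2}\|\delta\|_2-\|\delta\|_1$, we get
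\begin{equation}\label{basic}
\mathcal B(b_0-\delta)+(1-1/c_2)\lambda_Y\|\delta\|_1\le\mathcal B(b_0)+2\lambda_Ys^{1/2}\|\delta\|_2 .
\end{equation}

Fix $M\ge1$ and let $r_n=Ms^{1/2}\lambda\to0$. The constants in this step do not depend on $M$. Since $\|b_0\|_2=o(r_n)$, \eqref{pop} and convexity of $G$ give $\E\mathcal B(b_0)=o\{G(r_n)\}$. If $\|\wh\theta-\theta_0\|_2>r_n$, convexity of the penalized loss provides $\delta$ with $\|\delta\|_2=r_n$ that satisfies \eqref{basic}. Note that $\lambda s^{1/2}r_n=r_n^2/M\le CG(r_n)/M$. Outside an event of vanishing probability, it follows that
\[
\mathcal B(b_0-\delta)\le CG(r_n)/M,\qquad \|\delta\|_1\le R:=CG(r_n)/(M\lambda).
\]

Next,
\[
\E\sup_{\|\delta\|_1\le R}\big|\mathcal B(b_0-\delta)-\mathcal B(b_0)-\E\{\mathcal B(b_0-\delta)-\mathcal B(b_0)\}\big|\le C\lambda R .
\]
To see this, write the increment of $D$ as an average of means over $\lfloor n/2\rfloor$ disjoint pairs. Its kernel is a $1$-Lipschitz function of $\delta^\top(\z_i-\z_j)$ that vanishes at zero. Symmetrization, (F3) and the sub-Gaussian maximal inequality bound its contribution by $C\lambda R$. The linear part of $\mathcal B$ obeys the same bound after conditioning on $a^*$.

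By Markov's inequality, the supremum is at most $M^{-1/2}G(r_n)$ with probability at least $1-CM^{-1/2}$. On these events, \eqref{pop} and $\|b_0-\delta\|_2\ge r_n/2$ give
\[
cG(r_n)\le\{C/M+M^{-1/2}+o(1)\}G(r_n).
\]
This is false for large $M$ and $n$. Hence $\limsup_nP(\|\wh\theta-\theta_0\|_2>r_n)\le CM^{-1/2}$.

\textit{Step 3: the size of the fitted model.} We count active optimality conditions, as Belloni and Chernozhukov (2011) do for quantile regression. Let $\wh\delta=\wh\theta-\theta_0$. Since $\E\mathcal B(b_0)\le Cn^{-1/2}$, \eqref{basic} gives $\lambda\|\wh\delta\|_1=O_p(n^{-1/2}+s\lambda^2)$. Lemma \ref{design}(b) then gives $|\wh\eps-\eps|_2=O_p(s^{1/2}\lambda)$.

There is $\wh a\in\mathcal A(\wh\eps)$ with $4|\ip{Z_l}{\wh a}|=\lambda_Y$ for every $l$ in the support of $\wh\theta$. For these $l$, (C4) gives $|\ip{Z_l}{\wh a-a^*}|\ge c\lambda$. Let $S$ be a subset of that support with $|S|=\|\wh\theta\|_0\wedge s^+$. By Lemmas \ref{design}(c) and \ref{lem:rank},
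\[
c\lambda|S|^{1/2}\le\|Z_S^\top(\wh a-a^*)/n\|_2\le C_0|\wh a-a^*|_2=O_p(s^{1/2}\lambda).
\]
As $s^+/s\to\infty$, we conclude that $\|\wh\theta\|_0=O_p(s)$.
\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{thm:normal}}

Take $\theta_0,b_0$ as in Lemma \ref{lem:theta}, and put $v=\XX b_0$. For $t\in\R^n$ and $d\in\R$, let
\[
U(t,d)=n^{-2}\sum_{i\ne j}\wh u_i\{1(\eps_{ij}+t_{ij}+d\ge0)-1(\eps_{ij}\ge0)\}.
\]
For fixed $M$, let $\mathcal T=\{v-Z\delta:\|\delta\|_0\le Ms,\ \|\delta\|_2\le Ms^{1/2}\lambda\}$. We first prove
\begin{equation}\label{linear}
\sup_{t\in\mathcal T}|U(t,0)-\tau\ip{\wh u}{t-\bar t}|=O_p(s\lambda^2).
\end{equation}

\textit{Step 1: reduction to a finite set.} Condition on a design that satisfies Lemma \ref{design}, $|\wh u|_4\le M'$ and $|v|_4\le M'n^{-1/2}$. By taking $M'$ large, such designs have limiting probability arbitrarily close to one. Constants may now depend on $M$ and $M'$. Every $t\in\mathcal T$ has $|t|_4\le Cs^{1/2}\lambda$. The expression in \eqref{linear} is linear in $\wh u$, so we may treat its positive and negative parts separately and assume $\wh u\ge0$.

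For $\delta,\delta'$ on a common support, $\|Z(\delta-\delta')\|_\infty\le C_0n^{1/4}\|\delta-\delta'\|_2$. Hence $\mathcal T$ has a $1/(2n)$-net in $\|\cdot\|_\infty$ with at most $e^q$ points, where $q=Cs\ell\ge2$. If $t'$ is the net point nearest to $t$, then
\[
U(t',-1/n)\le U(t,0)\le U(t',1/n).
\]
The linear terms at $t$ and $t'$ differ by $O(1/n)$. A maximum of $2e^q$ variables has $L^q$ norm at most $2e$ times the largest of their norms. It therefore suffices to show, for fixed $t\in\mathcal T$ and $d=\pm1/n$, that
\[
\|U(t,d)-\tau\ip{\wh u}{t-\bar t}\|_{L^q}\le Cs\lambda^2 .
\]

\textit{Step 2: Hoeffding's decomposition.} Write $d_{ij}=t_{ij}+d$, and let $H_{ij}$ be the difference of indicators in $U$. By (C1),
\[
|\E H_{ij}-\tau d_{ij}|\le Bd_{ij}^2,\qquad |\E(H_{ij}\mid\eps_i)|\vee|\E(H_{ij}\mid\eps_j)|\le B|d_{ij}| .
\]
The mean of $U(t,d)$ thus differs from $\tau\ip{\wh u}{t-\bar t}$ by at most $C|\wh u|_2(1/n+|t|_4^2)\le Cs\lambda^2$.

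The first order part of $U(t,d)$ is $n^{-1}\sum_i\xi_i$, where the $\xi_i$ are independent and centered, and $|\xi_i|\le2Bn^{-1}\sum_j(\wh u_i|d_{ij}|+\wh u_j|d_{ji}|)$. By (F2) and Cauchy--Schwarz, its $L^q$ norm is at most
\[
C(q/n)^{1/2}|\wh u|_4(|t|_4+1/n)\le Cs\lambda^2 .
\]

The degenerate part is $n^{-2}\sum_j\sum_{i<j}H^*_{ij}(\eps_i,\eps_j)$. Here $|H^*_{ij}|\le4(\wh u_i+\wh u_j)$, and $H^*_{ij}$ has mean zero given either argument. The outer sum is a martingale, and given $\eps_j$ the inner sum has independent centered terms. Two applications of (F2) bound the $L^q$ norm by $Cq|\wh u|_2/n\le Cs\lambda^2$. This proves \eqref{linear}.

\textit{Step 3: conclusion.} By Lemma \ref{lem:theta}, the vector $\wh\eps-\eps=v-Z\wh\delta$ lies in $\mathcal T$ with limiting probability arbitrarily close to one for large $M$. If $\wh\eps$ is replaced by $\eps$, the statistic \eqref{stat} equals $\ip w{a^*}+O_p(1/n)$. Also $\ip{\wh u}{t-\bar t}=\ip wt$. Hence
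\[
\pG=\ip w{a^*}+\tau\ip wv-\tau\ip w{Z\wh\delta}+O_p(s\lambda^2).
\]
Lemmas \ref{lem:w} and \ref{lem:theta} give $\ip w{Z\wh\delta}=O_p(\lambda\|\wh\delta\|_1)=O_p(s\lambda^2)$. The vector $a^*-F(\eps)+1/2$ is exchangeable and independent of $w$. By Lemmas \ref{lem:rank} and \ref{perm}, its inner product with $w$ is $O_p(1/n)$. Therefore
\begin{equation}\label{expand}
\pG=\ip w{F(\eps)-1/2}+\tau\ip wv+O_p(s\lambda^2).
\end{equation}
Taking $\theta_0=\theta$ and $v=\beta X$ proves the expansion of $T_n$, and hence (i) and (ii).

For (iii), Lemma \ref{lem:w} gives $|w|_2=\sigma+o_p(1)$ and $\ip wv=\ip uv+o_p(n^{-1/2})$. The $k$th coordinate of $b_0$ is $\beta$, and $u_i$ is uncorrelated with $\z_i$. Thus $\ip uv=\beta\sigma^2+O_p(1/n)$, and \eqref{expand} gives the limit.

It remains to check that $\theta_0=\theta_G$ is admissible. The corresponding $b_0$ minimizes $\E\mathcal B(b)$ among vectors with $k$th coordinate $\beta$. By \eqref{pop}, $G(\|b_0\|_2)\le CG(|\beta|)$. Convexity of $G$ then gives $\|b_0\|_2\le C|\beta|$, as Lemma \ref{lem:theta} requires.\qed

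\subsection*{S.4\quad Proof of Theorem \ref{thm:valid}}

With $T=1-2L\in[-1,1]$, differentiation gives
\[
L'=\frac{1-T^2}{4h},\qquad L''=\frac ThL',\qquad L'''=\frac{3T^2-1}{2h^2}L',\qquad L^{(4)}=\frac{T(3T^2-2)}{h^3}L' .
\]
Consequently
\begin{equation}\label{logistic}
0<L'\le\frac1{4h},\qquad |L^{(j+1)}|\le h^{-j}L'\quad(j=1,2,3),\qquad L'(x+t)\ge e^{-|t|/h}L'(x).
\end{equation}
Write $\phi_i=-P_i/Q_i$ as in its definition, so that $Q_i\ge h$. Let $d_i(t)=(n^{-1}\sum_jt_{ij}^2)^{1/2}$.

\begin{slemma}\label{hess}
For $\psi\in\{g,\phi\}$ and all $y,t,t'\in\R^n$, $|t^\top\nabla^2\psi_i(y)t'|\le2h^{-5}d_i(t)d_i(t')$.
\end{slemma}

\begin{proof}
By polarization it suffices to take $t'=t$. For $g$ the claim follows from \eqref{logistic} and $h\le1$. For $\phi$, let $\mu_m=n^{-1}\sum_jL'(y_{ij})|t_{ij}|^m/Q_i$. Then $\mu_0\le1$ and $\mu_1^2\le\mu_2\le d_i(t)^2/(4h^2)$. Also $|P_i|\le Q_i/h$. For $m=1,2$, the $m$th derivatives of $P_i$ and $Q_i$ along $t$ are bounded by $h^{-m-1}\mu_mQ_i$ and $h^{-m}\mu_mQ_i$, respectively. The quotient rule bounds the second derivative of $\phi_i$ by $h^{-3}(2\mu_2+4\mu_1^2)\le2h^{-5}d_i(t)^2$.
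\end{proof}

\textit{Step 1: the radius covers $\theta$.} The vector $g(\eps)$ is exchangeable, sums to zero and has entries in $[-1/2,1/2]$. By Lemma \ref{perm}, the event
\[
\mathcal E=\{\max_l|\ip{Z_l}{g(\eps)}|\le\lambda_0\}
\]
has probability at least $1-1/n$. Work on $\mathcal E\cap\{\nu>0\}$. The vector $\delta=\wt\theta-\theta$ is $2s$-sparse, and $\eps=\wt\eps+t$ with $t=Z\delta$. By the definition of $\Gamma$,
\[
\ip t{g(\eps)-g(\wt\eps)}\le\Gamma\|\delta\|_2 .
\]
Let $\nu_0$ be the minimum in the definition of $\nu$, and put $K=2(2s)^{1/2}\|Z\|_{\max}/h$. Then $|t_{ij}|/h\le K\|\delta\|_2$. By \eqref{logistic},
\begin{align*}
\ip t{g(\eps)-g(\wt\eps)}&=\int_0^1\frac1{2n^2}\sum_{i,j}L'(\wt\eps_{ij}+xt_{ij})t_{ij}^2\,dx\\
&\ge\ip t{J_g(\wt\eps)t}\int_0^1e^{-xK\|\delta\|_2}dx
\ \ge\ \frac{\nu_0\|\delta\|_2^2}{1+K\|\delta\|_2}.
\end{align*}
The two bounds give $(\nu_0-K\Gamma)\|\delta\|_2\le\Gamma$, that is, $\|\delta\|_2\le r$.

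\textit{Step 2: comparison with the ideal permutation test.} On the same event, Taylor's theorem and Lemma \ref{hess} give, for all $\omega$ simultaneously,
\[
|\ip\omega{\psi(\eps)-\psi(\wt\eps)}|\le|\ip\omega{J_\psi(\wt\eps)Z\delta}|+h^{-5}n^{-2}\sum_{i,j}|\omega_i|t_{ij}^2\le\Delta(\omega).
\]
Hence $\wh p_\psi\ge1/n+p^*$, where
\[
p^*=\frac{1+\#\{b:|\ip{w^{(b)}}{\psi(\eps)}|\ge|\ip w{\psi(\eps)}|\}}{n+1}.
\]
The vector $w$ is nonrandom and $\psi(\eps)$ is exchangeable. Given the order statistics of $\psi(\eps)$, the $n+1$ inner products in $p^*$ are therefore i.i.d. It follows that $P(p^*\le x)\le x$ for $x\ge0$. For $1/n\le\alpha<1$,
\[
P(\wh p_\psi\le\alpha)\le P(\mathcal E^c)+P(p^*\le\alpha-1/n)\le\alpha .
\]
For $\alpha<1/n$ the test never rejects.\qed

\subsection*{S.5\quad Proof of Theorem \ref{thm:power}}

We write $\wt O$ and $\wt O_p$ for bounds that hold up to a fixed power of $1/h$. By the choice of $h$, we have $h\to0$ and $\wt O(\rho)=o(1)$. Note also that $n^{-1/2}\le\lambda\le s\lambda\le\rho$.

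Both Jacobians have the form $\{J_\psi(y)t\}_i=n^{-1}\sum_jc_{ij}(y)t_{ij}$, with
\[
c_{ij}=L'(y_{ij})\quad\text{for }g,\qquad c_{ij}=-L'''(y_{ij})/Q_i+P_iL''(y_{ij})/Q_i^2\quad\text{for }\phi .
\]
Put $m_\psi=\E c_{12}(\eps)$, which is $\wt O(1)$.

\begin{slemma}\label{scores}
(a) $m_g\to\tau$. If $\tau<\infty$, then $|g(\eps)-F(\eps)+1/2|_2=o_p(1)$.

(b) If $I<\infty$, then $m_\phi\to I$ and $|\phi(\eps)+(f'/f)(\eps)|_2=o_p(1)$.
\end{slemma}

\begin{proof}
(a) Fourier inversion gives
\[
m_g=\frac1{2\pi}\int|\E e^{\mathrm ix\eps_1}|^2\frac{\pi hx}{\sinh(\pi hx)}\,dx,
\]
which increases to $\tau$ as $h\downarrow0$. If $\tau<\infty$, then $F$ is continuous, so $\E L(x-\eps_2)\to F(x)$ for every $x$. Given $\eps_1$, the variance of $g_1(\eps)$ is $O(1/n)$. Bounded convergence proves the claim.

(b) Let $f_h=L'*f$, $\psi_h=-f_h'/(h+f_h)$ and $\psi_0=-f'/f$. In $L^2$, $P_1(\eps)$ and $Q_1(\eps)$ are within $\wt O(n^{-1/2})$ of $f_h'(\eps_1)$ and $h+f_h(\eps_1)$. All denominators are at least $h$. Hence $\phi_1(\eps)-\psi_h(\eps_1)\to0$ in $L^2$, and integration by parts gives
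\[
m_\phi=\E\psi_h'(\eps_1)+o(1)=\int\psi_h\psi_0f+o(1).
\]
It remains to show that $\psi_h\to\psi_0$ in $L^2(f)$.

The function $\chi=f^{1/2}$ is absolutely continuous, with $\psi_0\chi=-2\chi'\in L^2$ and $\chi'=0$ almost everywhere on $\{f=0\}$. By Cauchy--Schwarz,
\[
\psi_h^2f_h\le f_h'^2/f_h\le4L'*\chi'^2 .
\]
The right side tends to $4\chi'^2$ in $L^1$ and almost everywhere. Also $f_h\to f$ and $f_h'\to f'$ almost everywhere. Thus $\psi_hf_h^{1/2}\to-2\chi'$ almost everywhere, and hence in $L^2$ by generalized dominated convergence.

Since $|\psi_h|\le1/h$, it now suffices to prove $\|f_h^{1/2}-\chi\|_{L^2}=o(h)$. Let $\xi$ be standard logistic, so that $f_h(x)=\E\chi(x-h\xi)^2$. In $L^2(dx\otimes P)$ we have $\chi(x-h\xi)=\chi(x)-h\xi\chi'(x)+o(h)$. As $\E\xi=0$, the triangle inequality gives
\[
f_h^{1/2}=(\chi^2+h^2\chi'^2\E\xi^2)^{1/2}+o(h)\quad\text{in }L^2 .
\]
The function $h^{-1}\{(\chi^2+h^2\chi'^2\E\xi^2)^{1/2}-\chi\}$ lies between $0$ and $C|\chi'|$ and tends to zero almost everywhere. Dominated convergence completes the proof.
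\end{proof}

\textit{Step 1: concentration of the Jacobian.} Fix $\omega,y\in\R^n$. The variable $\ip\omega{J_\psi(\eps)y}$ has mean $m_\psi\ip\omega{y-\bar y}$. Changing one error $\eps_a$ changes $c_{ij}(\eps)$ by $\wt O(1)$ if $a\in\{i,j\}$, and by $\wt O(1/n)$ otherwise. The variable therefore changes by at most
\[
\wt O(1)\Big\{n^{-2}\sum_j(|\omega_a|+|\omega_j|)|y_{aj}|+n^{-3}\sum_{i,j}|\omega_i||y_{ij}|\Big\}.
\]
The squares of these bounds sum to $\wt O(|\omega|_4^2|y|_4^2/n)$. By McDiarmid's inequality,
\begin{equation}\label{jac}
\ip\omega{J_\psi(\eps)y}=m_\psi\ip\omega{y-\bar y}+\wt O_p(\lambda).
\end{equation}
This holds uniformly over any $p^2$ pairs $(\omega,y)$ that are independent of $\eps$ and whose largest $|\cdot|_4$ norm is $O_p(1)$.

\textit{Step 2: the radius is small.} Let $\delta=\wt\theta-\theta$ and $t=\wt\eps-\eps=\beta X-Z\delta$. Since $\wt\theta$ is a nearest $s$-sparse vector to $\wh\theta$, we have $\|\delta\|_2\le2\|\wh\theta-\theta\|_2$. Lemmas \ref{lem:theta} and \ref{design} give
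\[
\|\delta\|_1=O_p(s\lambda),\qquad |t|_4=O_p(s^{1/2}\lambda),\qquad \|t\|_\infty=O_p(\rho).
\]
The event $\mathcal E$ does not involve $\beta$, and $\lambda_0=O_p(\lambda)$. On $\mathcal E$, Lemma \ref{design}(c) and the bound $|g_i(\wt\eps)-g_i(\eps)|\le d_i(t)/h$ give
\[
\Gamma\le2(2s)^{1/2}\lambda_0+C_0|g(\wt\eps)-g(\eps)|_2=\wt O_p(s^{1/2}\lambda).
\]
The term subtracted in $\nu$ is thus $\wt O_p(\rho)$.

By \eqref{jac} and Bernstein's inequality, $Z^\top J_g(\eps)Z/n$ is entrywise within $\wt O_p(\lambda)$ of $m_g\,\mathrm{cov}(\z_1)$. By \eqref{logistic}, $J_g(\wt\eps)\succeq\exp(-2\|t\|_\infty/h)J_g(\eps)$. Hence
\[
\nu\ge\{1-o_p(1)\}\{m_gc_0^2-\wt O_p(s\lambda)\}-\wt O_p(\rho).
\]
Since $m_g\to\tau>0$, $\nu$ is bounded away from zero with probability tending to one. Therefore $r=\wt O_p(s^{1/2}\lambda)$.

\textit{Step 3: the margins are small.} Let $\omega$ be $w$ or $w^{(1)}$. Then $\bar\omega=0$ and $|\omega|_4=O_p(1)$. Moreover $\max_l|\ip\omega{Z_l}|=O_p(\lambda)$, by Lemma \ref{lem:w} for $w$ and by Lemma \ref{perm} for $w^{(1)}$. By \eqref{jac},
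\begin{equation}\label{orth}
\max_l|\ip\omega{J_\psi(\eps)Z_l}|=\wt O_p(\lambda).
\end{equation}
Uniformly over $2s$-sparse unit vectors $b$, Lemmas \ref{hess} and \ref{design}(c) give
\[
|\ip\omega{\{J_\psi(\wt\eps)-J_\psi(\eps)\}Zb}|\le8h^{-5}|\omega|_2|t|_4|Zb|_4=\wt O_p(s^{1/2}\lambda).
\]
So the first term of $\Delta(\omega)$ is $\wt O_p(s\lambda^2)$.

For the second term, put $q_i=\z_i^\top V\z_i$ and $\omega_i'=|\omega_i|+|\omega|_1$. With probability tending to one, all $\omega_i'$ are at most $W=C\ell^{1/2}$. Distinguishing the cases $q_i\le\omega_i'$ and $q_i>\omega_i'$, we see that the quantity being maximized is at most
\[
2n^{-1}\sum_i\omega_i'q_i\le2|\omega'|_2^2+2n^{-1}\sum_iq_i(q_i\wedge W).
\]
The spectral decomposition of $V$ and (C2) give $\E q_i^2\le C$ for all $V\in\mathcal V$. The function $q\mapsto|q|(|q|\wedge W)$ is $2W$-Lipschitz. By symmetrization, (F3) and Bernstein's inequality, the expected supremum over $\mathcal V$ of the centered last average is at most
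\[
CWs\,\E\Big\|n^{-1}\sum_i\eta_i\z_i\z_i^\top\Big\|_{\max}\le CWs\lambda=O(\rho).
\]
The maximum in $\Delta(\omega)$ is therefore $O_p(1)$. Altogether, $n^{1/2}\Delta(\omega)=\wt O_p(\rho)=o_p(1)$.

\textit{Step 4: the limit.} Expand $\psi$ about $\eps$. Lemma \ref{hess}, \eqref{jac} and \eqref{orth} give
\begin{equation}\label{final}
n^{1/2}\ip\omega{\psi(\wt\eps)}=n^{1/2}\ip\omega{\psi(\eps)}+\beta_0m_\psi\ip\omega X+\wt O_p(\rho).
\end{equation}
Here $\ip wX=\kappa_n|w|_2$, while $\ip{w^{(1)}}X=O_p(n^{-1/2})$ by Lemma \ref{perm}. The indices $b=1,\ldots,n$ play symmetric roles. By Markov's inequality, an event of vanishing probability for $b=1$ occurs for only an $o_p(1)$ fraction of them.

Suppose $\tau=\infty$ and $\beta_0\ne0$. By Lemma \ref{perm}, $n^{1/2}\ip\omega{g(\eps)}=O_p(1)$. So \eqref{final} is $O_p(1)$ for $w^{(1)}$. For $w$, its absolute value exceeds $cm_g\to\infty$ with probability tending to one. With Step 3, this gives $\wh p_g=o_p(1)$.

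In the other cases, let $\psi_0=F-1/2$ for $g$ and $\psi_0=-f'/f$ for $\phi$. By Lemmas \ref{scores} and \ref{perm}, replacing $\psi(\eps)$ by $\psi_0(\eps)$ in \eqref{final} costs $o_p(1)$. Let $N^{(b)}$ be $N_n(\psi_0)$ computed with $w^{(b)}$ in place of $w$. Lemma \ref{perm} gives $\ip{w^{(1)}}{w^{(2)}}=o_p(1)$. By Lindeberg's theorem given the weights, $(N^{(1)},N^{(2)})$ converges to a pair of independent standard normal variables.

Computing its first two moments now shows that the empirical distribution function of $N^{(1)},\ldots,N^{(n)}$ converges to $\Phi$ in probability at each point. The convergence is uniform because $\Phi$ is continuous. Together with Step 3 and \eqref{final}, this yields
\[
\wh p_\psi=2\Phi\{-|N_n(\psi_0)+\beta_0\kappa_nm_\psi/\sigma_0|\}+o_p(1).
\]
By Lemma \ref{scores}, $m_\psi/\sigma_0$ tends to $12^{1/2}\tau$ for $g$ and to $I^{1/2}$ for $\phi$.\qed

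\subsection*{S.6\quad Proof of Theorem \ref{thm:lower}}

In this proof $(X,\z,Y)$ denotes one observation. Let $\z\sim\mathcal N(0,I_{p-1})$, $\zeta\sim\mathcal N(0,1)$ and $\eps\sim f$ be independent. For a set $S$ of $s$ coordinates, let $\xi_S$ be $s^{-1/2}$ times the sum of those coordinates of $\z$. Define
\[
X=a\xi_S+(1-a^2)^{1/2}\zeta,\qquad Y=\beta X+b\xi_S+\eps .
\]
The null family has $(\beta,a,b)=(0,\beta_n^{1/2},\beta_n^{1/2})$. The alternative family has $(\beta,a,b)=(\beta_n,0,(\beta_n-\beta_n^2)^{1/2})$. For large $n$, the resulting laws belong to $\mathcal P(0)$ and $\mathcal P(\beta_n)$, respectively.

In both families, $(X,Y-\eps)$ is centered Gaussian with variances $1$ and $\beta_n$ and covariance $\beta_n$. So $(X,Y)$ has the same density $\pi(x,y)$ throughout. Let $Q$ be the law under which $(X,Y)$ has this density and is independent of $\z$. It suffices to show, for each family $\{P_S\}$, that the uniform mixture of the $P_S^{\otimes n}$ has $\chi^2$ divergence $o(1)$ from $Q^{\otimes n}$. The two mixtures are then $o(1)$ apart in total variation.

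We have $dP_S/dQ=\Lambda(\xi_S,X,Y)$, where $\Lambda(\xi,x,y)=\pi(x,y\mid\xi)/\pi(x,y)$. Given $\xi_S$, the variables $X$ and $Y-\beta X$ are independent. Let $\xi,\xi'$ be independent standard normal variables. Jensen's inequality and \eqref{chi} give, for large $n$,
\[
\E_Q\Lambda^2\le\E\int\frac{\pi(\cdot\mid\xi)^2}{\pi(\cdot\mid\xi')}
\le\E\exp\Big\{\Big(\frac{a^2}{1-a^2}+Bb^2\Big)(\xi-\xi')^2\Big\}\le1+C\beta_n,
\]
where $C$ depends only on $B$.

Expand $\Lambda(\cdot,x,y)$ in orthonormal Hermite polynomials, with coefficients $\Lambda_j(x,y)$. Then $\Lambda_0=1$. The correlation of $\xi_S$ and $\xi_{S'}$ is $\varrho=|S\cap S'|/s\in[0,1]$, so
\[
\E_Q\Big(\frac{dP_S}{dQ}\frac{dP_{S'}}{dQ}\Big)=1+\sum_{j\ge1}\varrho^j\,\E_Q\Lambda_j^2\le1+C\beta_n\varrho .
\]
For independent uniform $S$ and $S'$, the overlap $|S\cap S'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial law (Hoeffding, 1963, Theorem 4). Therefore
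\[
1+\chi^2\le\E\exp(Cn\beta_n|S\cap S'|/s)\le\exp\{s^2p^{Cc}/(p-1)\}.
\]
Since $s^2\le p^{2/3}$, the right side tends to one for $c=1/(4C)$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2024). Statistical inference for high-dimensional convoluted rank regression. arXiv:2405.14652.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

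Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.

Gautier, E. and Tsybakov, A. B. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Ann. Statist.} 52.

Guo, W. and Toulis, P. (2023). Invariance-based inference in high-dimensional regression with finite-sample guarantees. arXiv:2312.15079.

H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. \emph{Ann. Math. Statist.} 33.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

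Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory} 57.

Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. \emph{Ann. Math. Statist.} 40.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer.

Meinshausen, N. (2015). Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. \emph{J. R. Stat. Soc. B} 77.

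Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22.

Schick, A. (1987). A note on the construction of asymptotically linear estimators. \emph{J. Statist. Plann. Inference} 16.

Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. \emph{Statist. Sci.} 38.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 115.

Wang, Y. S., Lee, S. K., Toulis, P. and Kolar, M. (2021). Robust inference for high-dimensional linear models via residual randomization. \emph{Proc. ICML}, PMLR 139.

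Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. \emph{Ann. Statist.} 53.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, Y., Yang, S., Wu, Y. and Wang, L. (2024). Robust inference for high-dimensional linear models with heavy-tailed errors via partial Gini covariance. arXiv:2411.12578.

Zhao, T., Kolar, M. and Liu, H. (2014). A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. \emph{J. Amer. Statist. Assoc.} 119.

\endgroup
\end{document}
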